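\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\def\vep{\varepsilon}
\def\R{\mathbb{R}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Large Sample Properties of Extrapolation Estimation with Normal Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In parametric regression with normal errors in the covariates, Ayub and Song (2021) replaced the simulation step of SIMEX by a conditional expectation of the least squares criterion. They obtained consistency, a bias expansion and asymptotic normality. This paper derives all three of their theorems from one elementary linearization, without third order derivatives, products of normal densities under the integral sign, or second derivatives of the extrapolation function. The proof also covers the naive estimator and singular error covariance matrices. We correct the coefficient of the bias expansion, state the regularity conditions that the original arguments leave implicit, and show by examples that the theorems fail when these are left out.
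\end{abstract}

\begin{keyword}
Parametric regression \sep Measurement error \sep Extrapolation \sep Asymptotic normality
\MSC primary 62F12 \sep secondary 62J02
\end{keyword}
\end{frontmatter}

\section{Introduction}

The simulation-extrapolation (SIMEX) method of \citet{cook1994} and \citet{stefanski1995} corrects for measurement error by adding more of it. One records how an estimate changes as the error variance is multiplied by $1+\lambda$, and continues the resulting curve to $\lambda=-1$. To be specific, suppose we have i.i.d.\ observations $(Y_i,Z_i)$, $i=1,\ldots,n$, from the model
$$
 Y=m(X;\theta_0)+\vep,\qquad Z=X+U,\qquad \theta_0\in\Theta\subset\R^q .
$$
Here $m$ is measurable, $X\in\R^p$, $\vep$ and $U$ are independent, $E\vep=0$, $E\vep^2=\sigma_\vep^2$, $EY^2<\infty$, and $U\sim N(0,\Sigma_u)$ with $\Sigma_u$ known. Let $V$ and $\tilde V$ be copies of $U$, independent of each other and of everything else, and let $E_V$ denote integration over these pseudo-errors only. The pseudo-data are $Z_i(\lambda)=Z_i+\sqrt\lambda\,V$.

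Classical SIMEX averages estimates over simulated pseudo-data. \citet{ayub2021} average the criterion instead, so that nothing has to be simulated. Their estimator $\hat\theta_n(\lambda)$ and its target $\theta(\lambda)$ minimize over $\Theta$, respectively,
\begin{align*}
 L_n(\theta;\lambda)&=\frac1{2n}\sum_{i=1}^nE_V[Y_i-m(Z_i(\lambda);\theta)]^2, &&\lambda\ge0,\\
 L(\theta;\lambda)&=\frac12E[Y-m(X+\sqrt{1+\lambda}\,U;\theta)]^2, &&\lambda\ge-1 .
\end{align*}
We have inserted the factor $1/2$ for convenience. By normality, $EL_n=L$ for $\lambda\geq0$. Their main result is the joint asymptotic normality of $\hat\theta_n(\lambda)$ over a grid of $\lambda$ values. It is preceded by a theorem on consistency and on the behavior of $\theta(\lambda)$ near $-1$, and followed by the limit law of the extrapolated estimator. See \citet{song2021} for the nonparametric version, and \citet{carroll1996} and \citet{shi2019} for the corresponding theory of classical SIMEX.

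The proofs of \citet{ayub2021}, the only ones we know for this estimator, rest on three separate computations. For the bias, second order expansions of $m$ and of its parameter gradient are multiplied at the moving point $\theta(\lambda)$, which brings in third order derivatives and Kronecker products. For the covariance, three normal densities are combined inside a triple integral. For the extrapolation step, the normal equation is expanded with an array of second derivatives. All three can be avoided. If the estimating equation is linearized first, it is needed at only one fixed point, and there it has a simple form. For the bias it is the mean of a product of two functions of one real variable, one of which vanishes at zero. For the sampling error it is an i.i.d.\ average. For the extrapolation step it is linear in the estimation errors on the grid. Apart from calculus and basic facts on integrals and normal vectors, the proof uses only the ordinary strong law, the central limit theorem and Slutsky's lemma.

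The linearization itself is classical. Lemmas \ref{lem1} and \ref{lem2} below are short forms of the arguments of \citet{cramer1946}, \citet{wald1949} and \citet{jennrich1969}, which \citet{white1981} applied to misspecified regression. Their phrasing by continuous convergence, with an index that need not be a sample size, is close to \citet{geyer2012}. Holding the Jacobian fixed in the normal equation is standard in minimum distance estimation; see \citet{newey1994}. Small error expansions of the bias go back to \citet{stefanski1985} and \citet{chesher1991}; see also \citet{evdokimov2023}. In particular, (\ref{bias}) below is the least squares case of Stefanski's formula. That general formula differentiates the score twice in $x$, so it too involves third order derivatives of $m$. Our contribution is the shorter route, and an account of the conditions it needs.

Such an account is necessary, because the theorems in the arXiv version of \citet{ayub2021} are not true exactly as printed. The coefficient in the bias expansion has to be corrected, and some regularity used in the proofs is missing from the list of conditions. For the joint normality we add only that the targets are interior points and that the matrices in the conclusion exist. For the bias expansion we also need a domination condition, and for the extrapolated estimator an identifiability condition.

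Section \ref{sec2} presents the idea in a model where everything is explicit. The conditions and theorems are stated in Section \ref{sec3}. Section \ref{sec4} discusses the added conditions, and the Appendix contains the proofs.

\section{Motivating Examples}\label{sec2}

If $F$ is a quadratic function of one variable with minimizer $b$, then $b-a=-F'(a)/F''$ for every $a$. We are free to choose the point $a$ at which $F'(a)$ is easiest to understand. In the two examples below, $\theta$ ranges over $\R$.\medskip

\noindent{\bf Example 1:} Let $m(x;\theta)=\theta h(x)$, so that both criteria are quadratic. The choice $F=L_n(\cdot;\lambda)$, $a=\theta(\lambda)$ gives
$$
 \hat\theta_n(\lambda)-\theta(\lambda)=
 \frac{n^{-1}\sum_{i=1}^nE_V\big[\{Y_i-\theta(\lambda)h(Z_i(\lambda))\}h(Z_i(\lambda))\big]}
      {n^{-1}\sum_{i=1}^nE_Vh^2(Z_i(\lambda))}.
$$
The numerator is a centered i.i.d.\ average and the denominator converges, which explains the asymptotic normality. The choice $F=L(\cdot;\lambda)$, $a=\theta_0$ gives, with $s=\sqrt{1+\lambda}$,
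\begin{equation}\label{exact}
 \theta(\lambda)-\theta_0=-\theta_0\,\frac{E\big[\{h(X+sU)-h(X)\}h(X+sU)\big]}{Eh^2(X+sU)} .
\end{equation}
The factor in braces vanishes at $s=0$. To find the term of order $s^2$, we therefore need only one derivative of the other factor.\medskip

\noindent{\bf Example 2:} In Example 1, take $h(x)=e^x$ and let $X$ and $U$ be standard normal. Then (\ref{exact}) gives
$$
 \theta(\lambda)=\theta_0e^{-3(\lambda+1)/2}=\theta_0-\tfrac32\theta_0(\lambda+1)+o(\lambda+1).
$$
The expansion printed in Theorem 1 of \citet{ayub2021} gives the slope $-2\theta_0$ instead. It lacks a factor $1/2$, which is present in their proof. It also has $\Sigma_u^2$ where $\Sigma_u$ is needed. Both points are corrected in (\ref{bias}).\medskip

For a general regression function, the formula $b-a=-F'(a)/F''$ remains valid up to a factor tending to the identity. This is all that the three theorems require.

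\section{Large Sample Properties in Parametric Regression}\label{sec3}

Dots denote derivatives in the parameter and primes on $m$ denote derivatives in $x$, so that $\dot m'$ is a $q\times p$ matrix. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\phi(\cdot,a,\Sigma)$ for the $N(a,\Sigma)$ density, and $\Longrightarrow$ for convergence in distribution. An estimator is any measurable choice of a minimizer. The following conditions are those of \citet{ayub2021}.
\begin{itemize}
 \item[] {\bf (C1)}. $\Theta$ is compact.
 \item[] {\bf (C2)}. $m(x;\cdot)$ is twice continuously differentiable on $\Theta$, for every $x$.
 \item[] {\bf (C3)}. $|m(x;\theta)|+|\ddot m(x;\theta)|\le M(x)$ for all $x$ and $\theta$, where $EM^2(Z+\sqrt\lambda\,V)<\infty$ for each $\lambda\ge0$ in use.
 \item[] {\bf (C4)}. $L(\cdot;\lambda)$ has exactly one minimizer for each $\lambda\ge0$.
 \item[] {\bf (C5)}. $\theta_0$ is the only minimizer of $E[m(X;\theta)-m(X;\theta_0)]^2$.
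\end{itemize}
Their remaining condition (C6), that $E[\dot m\dot m^T(Z+\sqrt\lambda\,V;\theta)]$ be positive definite for $\lambda\ge0$, will not be used.

Consistency needs nothing further. For the bias expansion, the quantities in the formula must exist, and limits must pass under the expectation. We assume the following.
\begin{itemize}
 \item[] {\bf (A1)}. $\theta_0$ is interior to $\Theta$, $J=E[\dot m\dot m^T(X;\theta_0)]$ is nonsingular, $m$ is continuous in $(x,\theta)$, and $m'$, $m''$, $\dot m'$ exist at $\theta=\theta_0$. There are $s_0>0$ and a random variable $D$ with $ED^2<\infty$ such that, for $0\le s\le s_0$,
 $$
  M(x)+|U^Tm'|+|U^Tm''U|+|\dot m'U|\le D\quad\text{at }(x,\theta)=(X+sU,\theta_0).
 $$
\end{itemize}

\begin{thm}\label{thm1}
Under (C1)--(C4), $\hat\theta_n(\lambda)\to\theta(\lambda)$ almost surely for each $\lambda\ge0$. If (C5) and (A1) also hold, then for any choice of the minimizers $\theta(\lambda)$, as $\lambda\downarrow-1$,
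\begin{equation}\label{bias}
 \theta(\lambda)=\theta_0-(\lambda+1)J^{-1}E\Big[\tfrac12\,\dot m\trace(m''\Sigma_u)+\dot m'\,\Sigma_u\,m'\Big]+o(\lambda+1),
\end{equation}
where all derivatives are evaluated at $(X;\theta_0)$.
\end{thm}

Next, fix a grid $\Lambda=(\lambda_1,\ldots,\lambda_K)$ of nonnegative numbers, and let $\hat\theta_n(\Lambda)$ and $\theta(\Lambda)$ be the stacked $qK$-vectors. For grid points $\lambda$ and $\mu$, possibly equal, put $\xi=U+\sqrt\lambda\,V$ and $\zeta=U+\sqrt\mu\,\tilde V$. Define
\begin{gather*}
 d_\lambda(u)=m(X;\theta_0)-m(X+u;\theta(\lambda)),\qquad g_\lambda(u)=\dot m(X+u;\theta(\lambda)),\\
 \psi_\lambda(u)=[\vep+d_\lambda(u)]\,g_\lambda(u),\qquad
 \Sigma_0(\lambda,\mu)=E[\psi_\lambda(\xi)\psi_\mu^T(\zeta)],\\
 \Sigma_1(\lambda)=E\big[g_\lambda(\xi)g_\lambda^T(\xi)-d_\lambda(\xi)\,\ddot m(X+\xi;\theta(\lambda))\big].
\end{gather*}
The main theorem needs one more condition.
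\begin{itemize}
 \item[] {\bf (A2)}. For each grid point $\lambda$, $\theta(\lambda)$ is interior to $\Theta$, $\Sigma_1(\lambda)$ is nonsingular, and the expectation $\Sigma_0(\lambda,\lambda)$ converges absolutely.
\end{itemize}

\begin{thm}\label{thm2}
Under (C1)--(C4) and (A2),
$$
 \sqrt n\,[\hat\theta_n(\Lambda)-\theta(\Lambda)]\Longrightarrow N(0,\Omega_1^{-1}\Omega_0\Omega_1^{-1}),
$$
where $\Omega_0=[\Sigma_0(\lambda_j,\lambda_l)]_{j,l=1}^K$ and $\Omega_1=\Diag(\Sigma_1(\lambda_1),\ldots,\Sigma_1(\lambda_K))$. Moreover,
\begin{equation}\label{cov}
 \Sigma_0(\lambda,\mu)=E\big[\{\sigma_\vep^2+d_\lambda(\xi)d_\mu(\zeta)\}\,g_\lambda(\xi)g_\mu^T(\zeta)\big].
\end{equation}
If $\Sigma_u$ is nonsingular and $\kappa=\lambda+\mu+\lambda\mu>0$, the density of $(\xi,\zeta)$ at $(u,v)$ equals each of
\begin{equation}\label{dens}
\begin{gathered}
 \phi\big(u,v,(\lambda+\mu)\Sigma_u\big)\,\phi\Big(\frac{\mu u+\lambda v}{\lambda+\mu},0,\frac{\kappa}{\lambda+\mu}\Sigma_u\Big),\\
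 \phi\Big(u,\frac v{1+\mu},\frac{\kappa}{1+\mu}\Sigma_u\Big)\,\phi\big(v,0,(1+\mu)\Sigma_u\big).
\end{gathered}
\end{equation}
\end{thm}

Since $(\xi,\zeta)$ is independent of $X$, inserting (\ref{dens}) into (\ref{cov}) gives the two double integrals of \citet{ayub2021}. (In their second one, $\lambda_1$ should read $\lambda_j$.) Formula (\ref{cov}) also applies when there is no density, that is, when $\lambda=\mu=0$ or when $\Sigma_u$ is singular.

Finally, suppose that the extrapolation function has a known form. That is, $\theta(\lambda_j)=G(\lambda_j,\Gamma_0)$ for all $j$ and $\theta_0=G(-1,\Gamma_0)$, where $G(\lambda,\cdot)$ is continuously differentiable near $\Gamma_0\in\R^d$. Let $G(\Lambda,\Gamma)$ be the stacked vector and $\dot G(\Lambda,\Gamma)$ its $qK\times d$ Jacobian. Let $\hat\Gamma$ minimize $|\hat\theta_n(\Lambda)-G(\Lambda,\Gamma)|^2$ over a set having $\Gamma_0$ in its interior, and put $\hat\theta_n=G(-1,\hat\Gamma)$. Write $\dot G_0=\dot G(\Lambda,\Gamma_0)$ and $H=\dot G_0^T\dot G_0$. The grid has to identify $\Gamma_0$, in the following sense.
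\begin{itemize}
 \item[] {\bf (A3)}. $G(\Lambda,\Gamma_k)\to G(\Lambda,\Gamma_0)$ implies $\Gamma_k\to\Gamma_0$.
\end{itemize}

\begin{thm}\label{thm3}
Suppose that the conditions of Theorem \ref{thm2} and (A3) hold, and that $H$ is nonsingular. Let $\Pi=H^{-1}\dot G_0^T\Omega_1^{-1}\Omega_0\Omega_1^{-1}\dot G_0H^{-1}$. Then
$$
 \sqrt n\,(\hat\theta_n-\theta_0)\Longrightarrow N\big(0,\dot G(-1,\Gamma_0)\,\Pi\,\dot G^T(-1,\Gamma_0)\big).
$$
In place of (A3), it suffices that $\hat\Gamma\to\Gamma_0$ in probability.
\end{thm}

The consistency of $\hat\Gamma$ is what the original proof takes for granted, so the last sentence covers every case to which that proof applies.

\section{Discussion}\label{sec4}

We now show that (C1)--(C6) alone do not yield the theorems. In each example below (C1)--(C6) hold, and $U$ and $\vep$ are standard normal.\medskip

\noindent{\it Interior points.} Let $m=\theta x$, $X\sim N(0,1)$, $\Theta=[1,2]$ and $\theta_0=1$. The unconstrained minimizer of $L$ is $1/(2+\lambda)$. Hence $\theta(\lambda)=1$ for all $\lambda\ge-1$, and for $\lambda\ge0$, almost surely $\hat\theta_n(\lambda)=1$ for all large $n$. Yet (\ref{bias}) would give the slope $-1$, and Theorem \ref{thm2} a positive variance.\medskip

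\noindent{\it Existence of the matrices.} The original statements contain $J^{-1}$, $\Sigma_1^{-1}$ and $\Sigma_0$, but none of these need exist. Let $X=0$, $m=\theta x+\theta^2/2$ and $\Theta=[-1,2]$. If $\theta_0=0$, then $J=0$. If $\theta_0=\sqrt2$, then $2L(\theta;\lambda)=2+\lambda\theta^2+\theta^4/4$, so $\Sigma_1(0)=0$. Next let $m=\theta x$, $\Theta=[0,2]$ and $\theta_0=1$, with $EX^2$ finite and $EX^4$ infinite. The conditional mean of $\psi_\lambda(\xi)$ given $X$ is $(1-\theta(\lambda))X^2$ minus a constant, and $\theta(\lambda)<1$, so $\Sigma_0(\lambda,\lambda)$ is not finite. The remark at the end of the Appendix shows that the moment condition in (A2) asks only for the existence of the integral in the original statement.\medskip

\noindent{\it Domination.} Let $I_k=[k,k+4^{-k}/2]$ and $P(X\in I_k)=2^{-k}$ for $k\ge1$. Choose a smooth $h:\R\to[1,2]$ that equals $1$ on every $I_k$ and equals $2$ outside $\bigcup_k(k-4^{-k},k+4^{-k})$. Let $m=\theta h(x)$, $\Theta=[0,2]$ and $\theta_0=1$. All of (A1) holds except the bound by $D$. Every derivative of $h$ vanishes at $X$, so both the printed and the corrected expansion would give $\theta(\lambda)=1+o(\lambda+1)$. But for $s=\sqrt{1+\lambda}=4^{-k}$ we have $h(X+sU)=2$ whenever $X\in I_k$ and $1<U<2$. By (\ref{exact}),
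$$
 1-\theta(\lambda)\ge\tfrac12\,2^{-k}P(1<U<2)=\tfrac12P(1<U<2)\,(\lambda+1)^{1/4}.
$$

Thus some domination is needed, although we do not claim that (A1) is the weakest possible condition. Its bound follows from (C3) whenever $|m'|+|m''|+|\dot m'|\le CM$ at $\theta_0$ and $M(x+u)\le Ce^{C|u|}M(x)$ for a constant $C$. One takes for $D$ a multiple of $(1+|U|)^2e^{C|U|}M(X)$. This covers linear, exponential and sine regression functions with their natural envelopes.\medskip

\noindent{\it Identification.} In Example 2, take $\Theta=[0,2]$, $\theta_0=1$ and
$$
 G(\lambda,\Gamma)=\Gamma^2e^{-3(\lambda+1)/2}+(\Gamma-1)\prod_{j=1}^K(\lambda-\lambda_j),\qquad \Gamma\in\R .
$$
Then $\Gamma_0=1$ gives the exact extrapolation function, and $H>0$. On the grid, however, $G$ is even in $\Gamma$, so $\hat\Gamma$ may be chosen to converge to $-1$. Since $G(-1,-1)\ne1$, the resulting $\hat\theta_n$ is inconsistent.

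\section{Appendix}

We say that $F_n\to F$ \emph{continuously at} $a$ if $F_n(b_n)\to F(a)$ for every sequence $b_n\to a$. Our first lemma is deterministic.

\begin{lem}\label{lem1}
(a) Let $F_n\to F$ continuously at every point of a compact set $\Theta\subset\R^q$. If $a_n$ minimizes $F_n$ and $a$ is the only minimizer of $F$, then $a_n\to a$.

(b) Let $S_n$ be continuously differentiable on a fixed ball about $a$, and let $\dot S_n$ converge continuously at $a$ to a nonsingular matrix $A$. If $a_n\to a$ and $S_n(a_n)=0$ for large $n$, then
$$
 a_n-a=-[A^{-1}+o(1)]\,S_n(a).
$$
\end{lem}

\begin{proof}
(a) If $a_n\to b$ along a subsequence, then along it $F(b)=\lim F_n(a_n)\le\lim F_n(a)=F(a)$. Hence $b=a$.

(b) For large $n$,
\begin{equation}\label{secant}
 -S_n(a)=A_n(a_n-a),\qquad A_n=\int_0^1\dot S_n(a+t(a_n-a))\,dt .
\end{equation}
Let $b_n$ maximize $|\dot S_n-A|$ on the segment from $a$ to $a_n$. Then $|A_n-A|\le|\dot S_n(b_n)-A|\to0$, so $A_n^{-1}\to A^{-1}$.
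\end{proof}

\begin{lem}\label{lem2}
Let $f$ be a random continuous function, scalar or matrix valued, on a compact set $T\subset\R^q$, with $E\sup_T|f|<\infty$. Almost surely, the average $\bar f_n$ of $n$ i.i.d.\ copies of $f$ converges to $Ef$ continuously at every point of $T$.
\end{lem}

\begin{proof}
Put $w_k=\sup\{|f(t)-f(t')|:|t-t'|<1/k\}$. By dominated convergence, $Ew_k\to0$. Outside one null set, the strong law holds for every $w_k$ and for every $f(c)$ with $c$ in a countable dense subset of $T$. Given $t_n\to t$ and $k$, choose such a $c$ with $|c-t|<1/k$. Comparing both $t_n$ and $t$ with $c$ gives $\limsup_n|\bar f_n(t_n)-Ef(t)|\le2Ew_k$. Now let $k\to\infty$.
\end{proof}

One bound will justify continuity and differentiation under $E$ and $E_V$. The loss $\rho=\frac12[y-m(x;\theta)]^2$ satisfies
$$
 \dot\rho=-(y-m)\dot m,\qquad \ddot\rho=\dot m\dot m^T-(y-m)\ddot m .
$$
Given an interior point of $\Theta$, let $B$ be a closed ball about it, of radius $r$, such that the concentric ball of radius $2r$ lies in $\Theta$. For $\theta\in B$ and a unit vector $e$, Taylor's formula and (C3) give $|m(x;\theta+re)-m(x;\theta)-re^T\dot m(x;\theta)|\le r^2M(x)/2$. Hence $|\dot m|\le(2/r+r/2)M$ on $B$, which is Landau's inequality. Therefore, for a constant $C$,
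\begin{equation}\label{env}
 \sup_\Theta\rho\le y^2+M^2(x),\qquad \sup_B\,(|\dot\rho|+|\ddot\rho|)\le C[y^2+M^2(x)] .
\end{equation}

\noindent{\it Proof of Theorem \ref{thm1}:}
Let $\lambda\ge0$. By (\ref{env}) and (C3), Lemma \ref{lem2} applies on $\Theta$ to $f=E_V\rho$, taken at $(y,x)=(Y,Z+\sqrt\lambda\,V)$. Here $\bar f_n=L_n(\cdot;\lambda)$ and $Ef=L(\cdot;\lambda)$, so Lemma \ref{lem1}(a) and (C4) give the consistency.

Now let $s=\sqrt{1+\lambda}\downarrow0$ along any sequence. At $(y,x)=(Y,X+sU)$, the bounds in (\ref{env}) are at most a multiple of $Y^2+D^2$. By dominated convergence, $L(\cdot;\lambda)\to L(\cdot;-1)$ continuously on $\Theta$. So Lemma \ref{lem1}(a) and (C5) give $\theta(\lambda)\to\theta_0$. Since $\vep$ is centered and independent of $(X,U)$, near $\theta_0$ we have
$$
 \ddot L(\theta;\lambda)=E\big[\dot m\dot m^T+\{m-m(X;\theta_0)\}\ddot m\big],
$$
with $m$, $\dot m$, $\ddot m$ evaluated at $(X+sU;\theta)$. Here $|\dot m-\dot m(X;\theta_0)|\le D(|\theta-\theta_0|+s)$ and $|\ddot m|\le D$. The factor in braces is bounded by $2D$ and tends to $0$ as $(s,\theta)\to(0,\theta_0)$. Thus $\ddot L(\cdot;\lambda)\to J$ continuously at $\theta_0$. An interior minimizer is a zero of $\dot L(\cdot;\lambda)$, so Lemma \ref{lem1}(b) gives
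\begin{equation}\label{lin1}
 \theta(\lambda)-\theta_0=-[J^{-1}+o(1)]\,\dot L(\theta_0;\lambda).
\end{equation}

It remains to evaluate $\dot L(\theta_0;\lambda)=E[\alpha(s)\beta(s)]$, where
$$
 \alpha(s)=m(X+sU;\theta_0)-m(X;\theta_0),\qquad \beta(s)=\dot m(X+sU;\theta_0).
$$
We have $\alpha'(0)=U^Tm'$, $\alpha''(0)=U^Tm''U$ and $\beta'(0)=\dot m'U$, with the derivatives of $m$ now taken at $(X;\theta_0)$. Since $U$ is centered and independent of $X$, $E[\alpha'(0)\beta(0)]=0$. Hence
\begin{align*}
 \frac{\dot L(\theta_0;\lambda)}{s^2}
 &=E\Big[\frac{\alpha(s)-s\alpha'(0)}{s^2}\,\beta(s)+\alpha'(0)\,\frac{\beta(s)-\beta(0)}{s}\Big]\\
 &\to E\big[\tfrac12\alpha''(0)\beta(0)+\alpha'(0)\beta'(0)\big].
\end{align*}
The convergence is dominated, because $|\alpha'|$, $|\alpha''|$, $|\beta|$ and $|\beta'|$ are at most a multiple of $D$ on $[0,s_0]$. As $E[UU^T|X]=\Sigma_u$, the limit is the expectation in (\ref{bias}). Substituting it into (\ref{lin1}) completes the proof. \hfill$\Box$\bigskip

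\noindent{\it Proof of Theorem \ref{thm2}:}
Fix a grid point $\lambda$ and put $\eta_\lambda=E_V\psi_\lambda(\xi)$. By (\ref{env}), $-\dot L_n(\theta(\lambda);\lambda)$ is the sample average $\bar\eta_{\lambda,n}$ of $\eta_\lambda$. Its mean $-\dot L(\theta(\lambda);\lambda)$ is zero, because $\theta(\lambda)$ is an interior minimizer. Lemma \ref{lem2}, applied to $f=E_V\ddot\rho$ on a ball $B$ about $\theta(\lambda)$, shows that almost surely $\ddot L_n(\cdot;\lambda)\to\Sigma_1(\lambda)$ continuously at $\theta(\lambda)$. By consistency and Lemma \ref{lem1}(b) with $S_n=\dot L_n(\cdot;\lambda)$,
\begin{equation}\label{lin2}
 \hat\theta_n(\lambda)-\theta(\lambda)=[\Sigma_1^{-1}(\lambda)+o(1)]\,\bar\eta_{\lambda,n}\quad\text{almost surely}.
\end{equation}

Since $V$ and $\tilde V$ are independent,
\begin{equation}\label{copies}
 E|\psi_\lambda(\xi)\psi_\mu^T(\zeta)|=E\big[E_V|\psi_\lambda(\xi)|\cdot E_V|\psi_\mu(\zeta)|\big].
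\end{equation}
For $\mu=\lambda$ the two factors on the right coincide, so (A2) says that $E_V|\psi_\lambda(\xi)|$ is square integrable. Hence so is $\eta_\lambda$, and (\ref{copies}) is finite for all pairs of grid points by the Cauchy--Schwarz inequality. By Fubini's theorem the same identity holds without the norms, that is, $\Sigma_0(\lambda,\mu)=E[\eta_\lambda\eta_\mu^T]$. The central limit theorem for the stacked vector $(\eta_{\lambda_1},\ldots,\eta_{\lambda_K})$, together with (\ref{lin2}) and Slutsky's lemma, gives the limit law.

Integrating out $\vep$ in the definition of $\Sigma_0$ gives (\ref{cov}). For (\ref{dens}), note that $\xi$ and $\zeta$ are jointly normal, with variances $(1+\lambda)\Sigma_u$ and $(1+\mu)\Sigma_u$ and covariance $\Sigma_u$. Each of the pairs
$$
 \Big(\xi-\zeta,\ \frac{\mu\xi+\lambda\zeta}{\lambda+\mu}\Big),\qquad \Big(\xi-\frac{\zeta}{1+\mu},\ \zeta\Big)
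$$
therefore has uncorrelated, hence independent, components, with the variances shown in (\ref{dens}). Both changes of variables have determinant $1$. \hfill$\Box$\bigskip

\noindent{\it Proof of Theorem \ref{thm3}:}
Put $\Delta_n=\hat\theta_n(\Lambda)-\theta(\Lambda)$. Since $\hat\Gamma$ fits at least as well as $\Gamma_0$, we have $|G(\Lambda,\hat\Gamma)-G(\Lambda,\Gamma_0)|\le2|\Delta_n|$. So $\hat\Gamma\to\Gamma_0$ almost surely, by Theorem \ref{thm1} and (A3). For large $n$, the normal equation says that $\hat\Gamma$ is a zero of
$$
 S_n(\Gamma)=\dot G^T(\Lambda,\hat\Gamma)\,[G(\Lambda,\Gamma)-\hat\theta_n(\Lambda)],
$$
in which the first factor is held fixed. The derivative $\dot G^T(\Lambda,\hat\Gamma)\dot G(\Lambda,\Gamma)$ converges to $H$ continuously at $\Gamma_0$, so Lemma \ref{lem1}(b) gives
$$
 \hat\Gamma-\Gamma_0=[H^{-1}\dot G_0^T+o_p(1)]\,\Delta_n .
$$
The same holds if $\hat\Gamma\to\Gamma_0$ only in probability, because the matrix $A_n$ in (\ref{secant}) is here a fixed function of $\hat\Gamma$, continuous at $\Gamma_0$. Finally, $\hat\theta_n-\theta_0=[\dot G(-1,\Gamma_0)+o_p(1)](\hat\Gamma-\Gamma_0)$, and Theorem \ref{thm2} gives the result. \hfill$\Box$\bigskip

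\noindent{\it Remark.} This remark is not needed for the proofs. It checks that the moment condition in (A2) holds whenever the original form (\ref{cov}) converges absolutely for $\mu=\lambda$. Write $d,g$ and $\tilde d,\tilde g$ for the values of $d_\lambda,g_\lambda$ at $\xi$ and $\zeta$. Given $(X,U)$, these two pairs are i.i.d. Let $I_+$ and $I_-$ be the indicators of $d\ge0$ and $d<0$, and put $a_\pm=E_V[|g|I_\pm]$ and $b_\pm=E_V[|d||g|I_\pm]$. Keeping only the event on which $d$ and $\tilde d$ are both nonnegative or both negative gives
$$
 \sum_\pm E[\sigma_\vep^2a_\pm^2+b_\pm^2]\le E\big[|\sigma_\vep^2+d\tilde d|\,|g|\,|\tilde g|\big]<\infty .
$$
Hence $E_V|\psi_\lambda(\xi)|\le\sum_\pm(|\vep|a_\pm+b_\pm)$ is square integrable, which by (\ref{copies}) is the condition in (A2).

\end{document}
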